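# When Symmetries Determine Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local learning coefficient (LLC) measures the effective complexity of a singular model near a parameter. Exact values have mostly been obtained one architecture at a time, by resolving singularities. We show that the symmetry group can replace this computation. Suppose the loss is comparable to the squared norm of a polynomial map that is equivariant under a real reductive group, and that the map has no degeneracy beyond what the group forces. Then twice the LLC is the minimum of an explicit piecewise linear function: the positive weights minus the positive roots. The multiplicity is read from the dimension of the minimizers. The result holds for every such group and at every optimal parameter. For the diagonal group it is the Newton polyhedron formula. As an application, we compute the LLC and multiplicity of multi-head graph attention with a trainable node embedding.

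## 1 Introduction

Singular Learning Theory (SLT) measures local model complexity by the LLC, the exponent of the volume of nearly optimal parameters (Watanabe, 2009; Lau et al., 2025). Varadarajan et al. (2026) proposed using the known symmetries of a model to make this exponent computable. For one attention head over a frozen encoder, they remove the directions along the $\mathrm{GL}(k)$ gauge orbit. A singularity remains at the fixed point of the stabilizer, and they take its coefficient from the blow-up computation of Aoyagi and Watanabe (2005). This leaves the general question open: can the group itself supply the coefficient?

Deep linear networks were solved by Aoyagi (2024), and Pepin Lehalleur and Rimányi (2024) identified her answer with half a codimension. Treisman (2026) treats reduced-rank regression at every factorization by minimizing a piecewise linear function of logarithmic singular values, and reads the multiplicity from the minimizing face. His formula is the closest in form to ours. These arguments use the structure of matrix products.

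The Newton polyhedron formula (Varchenko, 1976; Howald, 2001; Lin, 2017) is independent of architecture, but it uses only diagonal rescalings, and matrix factorization is degenerate for it. Threshold formulas with non-abelian symmetry are known on spaces with a dense orbit (Docampo, 2013; Delcroix, 2015). We make no assumption on the orbits. We use the norm minimization of Kempf and Ness (1979). Counts of weights minus roots, and the moment map calculation in Section 4.2, have antecedents in the stratification of the null cone (Hesselink, 1979; Ness, 1984).

**Setup.** A reductive group $G$ acts linearly on the parameters, and the loss is locally comparable to $|f|^2$ for an equivariant polynomial map $f$. This includes gauge symmetries, which fix $f$, and symmetries of the inputs and outputs, which transform it.

**Our Results.** Under a condition on zero sets (Assumption 1), Theorem 1 gives

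$$
\lambda=\frac12\min_h\Big[\sum_{\text{weights }\chi}\chi(h)_+-\sum_{\text{roots }\alpha}\alpha(h)_+\Big],
$$

together with the multiplicity. Here $h$ runs over the diagonal infinitesimal symmetries that satisfy the conditions of Definition 1. In particular, if a homogeneous $f$ vanishes only where gauge symmetry forces it to, its LLC depends only on the gauge action and the degree (Corollary 1). For split groups this also computes the complex log canonical threshold (Corollary 2).

Theorem 2 applies the formula to several attention heads that share a trainable embedding. The heads then interact, and the LLC can be an odd multiple of $1/4$. Unlike the LLC of a matrix product, it need not be half a codimension.

### 1.1 Notation

| Symbol | Meaning |
|---|---|
| $\Theta=\mathbb R^N$, $\theta_0$ | Parameter space and reference parameter |
| $G$, $G_c$, $\mathfrak g$ | Symmetry group, its orthogonal elements, its Lie algebra |
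| $\mathfrak a$ | Maximal commuting space of symmetric matrices in $\mathfrak g$ |
| $\chi_i,\ \psi_j,\ \alpha$ | Weights on parameters, weights on outputs, roots |
| $T$, $\varepsilon^h$ | $\log(1/\varepsilon)$ and $\exp(-Th)$ |
| $x_+$ | $\max(x,0)$, taken entrywise for diagonal matrices |
| $\lambda,\ m$ | LLC and multiplicity |

Matrix norms are Frobenius norms. Constants $C,c>0$ may change from line to line and never depend on $\varepsilon$.

## 2 SLT context and notation

### 2.1 Loss and LLC

Let the population loss satisfy $K\asymp|f|^2$ near $\theta_0$. Here $f:\Theta\to E$ is a nonzero polynomial map to a Euclidean space, and $f(\theta_0)=0$. The prior is smooth and positive. For every sufficiently small ball $U$ around $\theta_0$, the LLC $\lambda>0$ and the integer multiplicity $m$ are characterized by

$$
v(\varepsilon):=\operatorname{vol}\{\theta\in U:|f(\theta)|\le\varepsilon\}\asymp\varepsilon^{2\lambda}T^{m-1},\qquad\varepsilon\to0. \tag{1}
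$$

They depend only on the ideal generated by the components of $f$, and are unchanged by analytic changes of coordinates (Watanabe, 2009; Lin, 2017).

### 2.2 The symmetry group

Let $G\subset\mathrm{GL}(N)$ be an open subgroup of a real algebraic group, closed under transposition. Every real reductive algebraic group has this form in suitable coordinates. We have $G=G_c\exp(\mathfrak a)G_c$ (see Richardson and Slodowy, 1990). Let $\rho$ be a rational representation on $E$ with $\rho(g^\top)=\rho(g)^\top$, and suppose

$$
f(g\theta)=\rho(g)f(\theta),\qquad g\in G.
$$

We also write $\rho$ for its derivative. Choose orthonormal bases in which $h=\operatorname{diag}(\chi_i(h))$ and $\rho(h)=\operatorname{diag}(\psi_j(h))$ for all $h\in\mathfrak a$. The root spaces are $\mathfrak g_\alpha=\{X\in\mathfrak g:[h,X]=\alpha(h)X\text{ for all }h\in\mathfrak a\}$. Define

$$
\mathfrak n(h)=\bigoplus_{\alpha(h)>0}\mathfrak g_\alpha,\qquad
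\Delta(h)=\sum_{i=1}^N\chi_i(h)_+-\sum_\alpha\dim(\mathfrak g_\alpha)\,\alpha(h)_+ .
$$

Let $\Theta_{\ge0}(h)$ be the span of the basis vectors $e_i$ with $\chi_i(h)\ge0$. Define $\Theta_{\le0}(h)$ and $\Theta_{<0}(h)$ likewise. Both $\mathfrak a$ and $\mathfrak n(h)$ preserve $\Theta_{\ge0}(h)$.

**Definition 1 (Feasible points and free polytopes).** A point $h\in\mathfrak a$ is *feasible* if $\psi_j(h)\ge1$ for all $j$ and $\theta_0\in G_c\,\Theta_{\le0}(h)$.

Let $P\subset\mathfrak a$ be a compact convex polytope on which every $\chi_i$ and $\alpha$ has constant sign in $\{+,0,-\}$. Put $\mathfrak a_P=\operatorname{span}(P-P)$ and take any $h\in P$. We call $P$ *free* if, for some $u\in\Theta_{\ge0}(h)$, the linear map

$$
\mathfrak a_P\oplus\mathfrak n(h)\to\Theta,\qquad X\mapsto Xu
$$

is injective. A point $h$ is *free* if $\{h\}$ is.

The second feasibility condition is automatic at $\theta_0=0$. Freeness is a rank condition, so if it holds at one $u$ it holds at almost every $u$.

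Let $\pi_h$ be the orthogonal projector onto the eigenspace of $\rho(h)$ with the smallest eigenvalue.

**Assumption 1 (No accidental zeros).** Whenever $h\in\mathfrak a$, $u\in\Theta$ and $\pi_hf(u)=0$, there are $g_n\in G$ such that $g_n^{-1}u$ is bounded and $\pi_h\rho(g_n)\to0$.

Such a sequence always produces a zero, because $\pi_hf(u)=\pi_h\rho(g_n)f(g_n^{-1}u)$. The assumption says that every zero arises this way. The maps $\pi_hf$ play the role of the face polynomials of a Newton polyhedron.

### 2.3 Standard facts

**(F1)** Let $\Psi_\varepsilon$ be smooth maps from a fixed open set in $\mathbb R^N$ to $\mathbb R^N$, forming a family definable in $\mathbb R_{\mathrm{an,exp}}$. If $|\det D\Psi_\varepsilon|\ge J_\varepsilon>0$, the image has volume at least $cJ_\varepsilon$. This follows from the area formula, since discrete fibres of a definable family have bounded size (van den Dries and Miller, 1996).

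**(F2)** Consider a semialgebraic family of smooth maps to $\mathbb R^N$ from a fixed compact semialgebraic manifold with corners. If the $N$-dimensional Jacobian of a member is at most $J$, its image has volume at most $CJ$. Indeed, the maps have sections whose images form a bounded semialgebraic family of dimension at most $N$. Such sets have uniformly bounded $N$-volume (Yomdin and Comte, 2004).

**(F3)** Fix a finite system of linear equations and weak inequalities. If it is solvable, a point violating each constraint by at most $\eta$ is within $C\eta$ of a solution (Hoffman, 1952). If it is not solvable, every point violates some constraint by at least $c$, by Farkas' lemma.

## 3 Symmetric boxes and their volume

For feasible $h$, the box $\varepsilon^{h_+}[-R,R]^N$ and all its $G_c$-rotations lie in $\{|f|\le C\varepsilon\}$, because $\varepsilon^{h_+-h}$ is bounded. The weights in $\Delta$ measure the volume of the box. The roots measure the gain from rotating it. This section does not use Assumption 1.

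**Proposition 1 (Volume created by symmetry).** Let $P$ be a free polytope of feasible points on which $\Delta$ is constant. Then

$$
v(\varepsilon)\ge c\,\varepsilon^{\Delta(P)}T^{\dim P}
$$

for small $\varepsilon$. In particular, $2\lambda\le\Delta(h)$ for every free feasible $h$.

*Proof.* The group $G_c$ preserves $|f|$ and volume, so we may assume $\theta_0\in\Theta_{\le0}$. Write $\theta_0=\theta^0+\theta^-$ for its components of zero and negative weight. Choose a witness $u_0\in\Theta_{\ge0}$ of freeness close to $\theta^0$. Let $\Sigma$ be a complement of $(\mathfrak a_P\oplus\mathfrak n)u_0$ in $\Theta_{\ge0}$.

For $h$ in the relative interior of $P$ and small $X\in\mathfrak n$, $y\in\Sigma$, $z\in\Theta_{<0}$, set

$$
\Psi_\varepsilon(X,h,y,z)=e^X\big(\varepsilon^h(u_0+y)+\theta^-+z\big)=e^X\varepsilon^hu,
$$

where $u=u_0+y+\varepsilon^{-h}(\theta^-+z)$. The image lies in $U$, since $\varepsilon^h$ fixes $\theta^0$ and does not expand $\Theta_{\ge0}$. For small $\varepsilon$ the point $u$ is close to $u_0$, so $|f\circ\Psi_\varepsilon|\le C\varepsilon$.

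Put $\xi=e^{-X}\mathrm d(e^X)$, which is a unipotent linear image of $\mathrm dX$. Then

$$
\mathrm d\Psi_\varepsilon=e^X\varepsilon^h\big[(\varepsilon^{-h}\xi\varepsilon^h)u-T(\mathrm dh)u+\mathrm dy+\varepsilon^{-h}\mathrm dz\big].
$$

The linear map $(\xi,h',y,z)\mapsto(\xi+h')u+y+z$ is invertible at $u_0$, hence uniformly invertible nearby. Therefore

$$
|\det D\Psi_\varepsilon|\asymp
\varepsilon^{\sum_i\chi_i(h)}\;
\varepsilon^{-\sum_\alpha\dim(\mathfrak g_\alpha)\alpha(h)_+}\;
T^{\dim P}\;
\varepsilon^{-\sum_{\chi_i(h)<0}\chi_i(h)}
=\varepsilon^{\Delta(h)}T^{\dim P}.
$$

Apply (F1) and rescale $\varepsilon$ by a constant. ∎

The next bound has no logarithmic loss, which is needed for the multiplicity.

**Lemma 1 (Volume of one rotated box).** For each $R$ there is $C$ such that, for all feasible $h$ and all $0<\varepsilon<1$,

$$
\operatorname{vol}\big(G_c\,\varepsilon^{h_+}[-R,R]^N\big)\le C\varepsilon^{\max(\Delta(h),\,2\lambda)}.
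$$

*Proof.* Choose a basis $X_j$ of the Lie algebra of $G_c$ as follows. For one root $\alpha$ from each pair $\pm\alpha$, take the elements $X-X^\top$ with $X$ in a basis of $\mathfrak g_\alpha$, and set $\alpha_j=\alpha$. Complete the basis with elements commuting with $\mathfrak a$, and set $\alpha_j=0$ for these. Then $\Delta(h)=\sum_i\chi_i(h)_+-\sum_j|\alpha_j(h)|$.

Consider $(\omega,y)\mapsto\omega x$, where $\omega\in G_c$ and $x=\varepsilon^{h_+}y$. After removing the rotation $\omega$, the maximal minors of its differential are, up to sign,

$$
\det\big((X_jx)_i\big)_{i\in I,\,j\in J}\ \prod_{i\notin I}\varepsilon^{\chi_i(h)_+},\qquad|I|=|J|. \tag{2}
$$

Each monomial in $y$ that occurs in (2) has as its coefficient a fixed number times a power of $\varepsilon$. Let $\Phi(h)$ be the least of these exponents, over all minors. The maps form a semialgebraic family indexed by the diagonal matrix $\varepsilon^{h_+}$. By (F2) the volume is at most $C\varepsilon^{\Phi(h)}$, uniformly in $h$.

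If $(X_jx)_i$ involves $x_{i'}$, then $\chi_{i'}=\chi_i\pm\alpha_j$, so $\chi_{i'}(h)_+\ge\chi_i(h)_+-|\alpha_j(h)|$. Hence $\Phi(h)\ge\Delta(h)$.

To prove $\Phi(h)\ge2\lambda$, fix $h$ and assume $\theta_0\in\Theta_{\le0}(h)$. For some $I,J$, the minor (2) divided by $\varepsilon^{\Phi(h)}$ tends to a nonzero polynomial in $y$. Choose $y^0$ near $\theta_0$ where this polynomial does not vanish. Freeze $y_i=y_i^0$ for $i\in I$, and consider

$$
\big((t_j)_{j\in J},(y_i)_{i\notin I}\big)\longmapsto\exp\Big(\sum_{j\in J}t_jX_j\Big)\varepsilon^{h_+}y .
$$

By multilinearity, its Jacobian is the chosen minor plus $O(|t|\varepsilon^{\Phi(h)})$. On a small fixed neighbourhood of $(0,y^0)$ it is therefore at least $c\varepsilon^{\Phi(h)}$ in absolute value. The image lies in $U\cap\{|f|\le C\varepsilon\}$. By (F1) and (1), $\Phi(h)\ge2\lambda$. ∎

## 4 Gauge fixing and the exact coefficient

Assumption 1 holds throughout this section. We show that boxes close to free ones cover the whole sublevel set.

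### 4.1 A penalized gauge

**Lemma 2 (Bounded representatives).** There is $R$ such that, whenever $0<\varepsilon<1$, $|\theta-\theta_0|\le1$ and $|f(\theta)|\le\varepsilon$, some $g\in G$ satisfies

$$
|g^{-1}\theta|^2+\varepsilon^{-2}|\rho(g)|^2<R. \tag{3}
$$

The proof is in Appendix A.1. It is the only place where Assumption 1 is used.

**Lemma 3 (Gauge equation).** After enlarging $R$, the following holds for small $\varepsilon$. Every $\theta$ as in Lemma 2 can be written as $\theta=\omega\varepsilon^hu$, with $\omega\in G_c$ and $h\in\mathfrak a$, so that $|u|,|h|,|D|\le R$ and

$$
\langle Xu,u\rangle=\operatorname{tr}\big(D\rho(X)\big)-\frac{\operatorname{tr}(hX)}T\qquad\text{for all }X\in\mathfrak g. \tag{4}
$$

Here $D$ is the diagonal matrix with entries $D_j=\varepsilon^{2(\psi_j(h)-1)}$.

*Proof.* For fixed $\varepsilon$, the relevant $\theta$ form a compact set and (3) is an open condition. So finitely many $g$ suffice. The infimum of the bounds on $|g|+|g^{-1}|$ that suffice is thus a finite semialgebraic function of $\varepsilon$. It is therefore at most $\varepsilon^{-C}$ for small $\varepsilon$.

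It follows that the proper function

$$
\mathcal E(g)=|g^{-1}\theta|^2+\varepsilon^{-2}|\rho(g)|^2+\frac{|\log(g^\top g)|^2}{4T^2}
$$

has a minimum bounded independently of $\theta$ and $\varepsilon$. It is invariant under right multiplication by $G_c$, so it has a minimizer $g=\omega\varepsilon^h$. With $u=g^{-1}\theta$, its value is $|u|^2+\operatorname{tr}D+|h|^2$, which gives the bounds. Along $ge^{tX}$, the three terms have derivatives $-2\langle Xu,u\rangle$, $2\operatorname{tr}(D\rho(X))$ and $-2\operatorname{tr}(hX)/T$ at $t=0$. Their sum is zero. ∎

### 4.2 Rounding to free points

The last term of $\mathcal E$ selects a short gauge transformation. We now show that this forces freeness. Put

$$
\kappa=\frac{4\log T}T,\qquad\text{so that }\varepsilon^\kappa=T^{-4}.
$$

Take the radius $\delta\le1$ of $U$ so small that each of the finitely many closed sets $G_c\operatorname{span}(e_i:i\in I)$ either contains $\theta_0$ or is at distance more than $2\delta$ from it.

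**Proposition 2 (Rounding).** There is a finite family of closed convex polyhedra $\Pi\subset\mathfrak a$ with the following properties.

1. On each $\Pi$ the function $\Delta$ is linear and all points are feasible. Every polytope in $\Pi$ on which the $\chi_i$ and the roots have constant signs is free.
2. If $\varepsilon$ is small, $\theta\in U$ and $|f(\theta)|\le\varepsilon$, the point $h$ of Lemma 3 is within $C\kappa$ of some $\Pi$. It is also within $C/T$ of a feasible point.

*Proof.* **Feasibility.** The bound on $D$ gives $\psi_j(h)\ge1-C/T$. Choose $L$ with $Re^{-L}\le\delta$, and put $I=\{i:\chi_i(h)\le L/T\}$. The coordinates of $\varepsilon^hu$ outside $I$ have total norm at most $\delta$. By the choice of $U$,

$$
\theta_0\in G_c\operatorname{span}(e_i:i\in I). \tag{5}
$$

So every solution of the system $\psi_j\ge1$ (all $j$), $\chi_i\le0$ ($i\in I$) is feasible. There are finitely many such systems. By (F3), a solution lies within $C/T$ of $h$.

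**Root directions.** Obtain $u'$ from $u$ by setting to zero the coordinates with $\chi_i(h)<-\kappa$. Since $\varepsilon^hu$ is bounded, $|u-u'|\le CT^{-4}$. Let $\mathfrak n'=\bigoplus_{\alpha(h)>\kappa}\mathfrak g_\alpha$. For $X\in\mathfrak n'$, insert $[X^\top,X]$ in (4):

$$
|Xu|^2-|X^\top u|^2=\sum_{j,l}\rho(X)_{jl}^2\,(D_l-D_j)+\frac{\langle[h,X],X\rangle}T .
$$

If $\rho(X)_{jl}\ne0$, then $\psi_j(h)>\psi_l(h)$ and hence $D_l>D_j$. The right side is therefore at least $\kappa|X|^2/T\ge4|X|^2/T^2$. For large $T$ we obtain

$$
|Xu'|\ge|X|/T,\qquad X\in\mathfrak n'. \tag{6}
$$

**Diagonal directions.** Let $\mathfrak s=\{y\in\mathfrak a:yu'\in\mathfrak n'u'\}$. By Appendix A.2, $\mathfrak s$ is an intersection of kernels of the $\chi_i$, so it belongs to a fixed finite list.

For $y\in\mathfrak s$, choose $X\in\mathfrak n'$ with $(y+X)u'=0$. By (6), $|X|\le CT|y|$, so $|(y+X)u|\le CT^{-3}|y|$. Insert $y+X$ in (4), noting that $X$ and $\rho(X)$ have zero diagonal. Put $J=\{j:\psi_j(h)\le1+\kappa\}$. Since $D_j\le T^{-8}$ outside $J$,

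$$
\Big|\operatorname{tr}(hy)-\sum_{j\in J}TD_j\psi_j(y)\Big|\le CT^{-2}|y|,\qquad y\in\mathfrak s. \tag{7}
$$

**The polyhedron.** Consider the following linear system in $h'\in\mathfrak a$ and $(\tau_j)_{j\in J}$.

- Each $\chi_i$ and each root vanishes at $h'$ if its value at $h$ lies in $[-\kappa,\kappa]$. Otherwise it has weakly the same sign at $h'$ as at $h$.
- $\psi_j(h')\ge1$ for all $j$, with equality for $j\in J$.
- $\tau_j\ge0$, and $\operatorname{tr}(h'y)=\sum_{j\in J}\tau_j\psi_j(y)$ for $y$ in a fixed basis of $\mathfrak s$.

Only finitely many such systems exist. By (7), the point $(h,(TD_j)_{j\in J})$ violates this one by $O(\kappa)$. By (F3), for small $\varepsilon$ the projection $\Pi$ of its solution set is nonempty and within $C\kappa$ of $h$. Our family consists of all the $\Pi$ that arise in this way.

The sign conditions make $\Delta$ linear on $\Pi$. Every $h'\in\Pi$ is feasible by (5), because $L/T\le\kappa$. Also $u'\in\Theta_{\ge0}(h')$ and $\mathfrak n(h')\subset\mathfrak n'$.

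Suppose that $h'$ and $h'+y$ both lie in $\Pi$, with $y\in\mathfrak s$. Then $\psi_j(y)=0$ for $j\in J$, so both points are orthogonal to $y$. Hence $y=0$. It follows that $\mathfrak a_P\cap\mathfrak s=0$ for every polytope $P\subset\Pi$.

Finally, let $(y+X)u'=0$ with $y\in\mathfrak a_P$ and $X\in\mathfrak n'$. Then $y\in\mathfrak s$, so $y=0$, and (6) gives $X=0$. Thus $u'$ witnesses freeness. ∎

### 4.3 Exact coefficient and multiplicity

**Theorem 1 (The LLC from weights and roots).** Under Assumption 1, at every zero $\theta_0$ of $f$,

$$
\lambda=\tfrac12\min\{\Delta(h):h\text{ is feasible and free}\},
$$

$$
m=1+\max\{\dim P:P\text{ is a free polytope of feasible points with }\Delta=2\lambda\text{ on }P\}.
$$

*Proof.* By Proposition 1, $\Delta\ge2\lambda$ on each polyhedron $\Pi$ of Proposition 2. Hence $\Delta$ attains a minimum $\Delta_*\ge2\lambda$ on their union. Let $\mathcal M$ be the set of minimizers in this union, and put $p=\dim\mathcal M$. By (F3),

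$$
\Delta\ge\Delta_*+c\min\big(1,\operatorname{dist}(\cdot,\mathcal M)\big)\quad\text{on each }\Pi.
$$

Divide $\mathfrak a$ into cubes of side $1/T$. Since $|h|\le R$, only $O(T^{\dim\mathfrak a})$ cubes contain a point $h$ arising from some $\theta\in U$ with $|f(\theta)|\le\varepsilon$. For each such cube, choose a feasible $\bar h$ within $C/T$ of it.

Every $\theta=\omega\varepsilon^hu$ assigned to the cube satisfies

$$
|(\omega^{-1}\theta)_i|\le C\min\big(1,\varepsilon^{\chi_i(h)}\big)\le C\varepsilon^{\chi_i(\bar h)_+}.
$$

By Lemma 1, the cube contributes at most $C\varepsilon^{\max(\Delta(\bar h),2\lambda)}$ to $v(\varepsilon)$. By Proposition 2,

$$
\Delta(\bar h)\ge\Delta_*+c\min\big(1,\operatorname{dist}(\bar h,\mathcal M)\big)-C\kappa. \tag{8}
$$

Summing over the cubes gives $v(\varepsilon)\le T^C\varepsilon^{\Delta_*}$. Hence $2\lambda=\Delta_*$. Together with Proposition 1, this proves the first formula.

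Now fix a large constant $L'$. By (8), the cubes with $\operatorname{dist}(\bar h,\mathcal M)>L'\kappa$ contribute $O(\varepsilon^{2\lambda})$ in total. There are $O(T^p(\log T)^{\dim\mathfrak a})$ other cubes, and each contributes $O(\varepsilon^{2\lambda})$. Comparison with (1) gives $m-1\le p$.

The set $\mathcal M$ contains a $p$-dimensional polytope with constant signs inside a single $\Pi$, and this polytope is free. By Proposition 1, every polytope in the second formula has dimension at most $m-1$. This proves the second formula. ∎

On each cell of the arrangement $\{\chi_i=0\},\{\alpha=0\}$, the function $\Delta$ is linear. Freeness of points and the condition on $\theta_0$ are constant there. So $\lambda$ is found by finitely many linear programs.

**Corollary 1 (Gauge symmetry determines the LLC).** Let $f$ be invariant under a group $G_0$ as in Section 2.2, with corresponding space $\mathfrak a_0$. Suppose $f(t^w\theta)=tf(\theta)$ for $t>0$, where $w$ is symmetric, has rational eigenvalues and commutes with $G_0$. Suppose also that the closure of $G_0\theta$ meets $\ker w$ whenever $f(\theta)=0$. Then Theorem 1 holds with $h$ ranging over $w+\mathfrak a_0$, where feasibility means only that $\theta_0\in G_c\,\Theta_{\le0}(h)$.

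*Proof.* Let $G=G_0\cdot\{t^w\}$ and $\rho(gt^w)=tI$, so that every $\pi_h$ is the identity. If $g_n\theta$ converges to a point of $\ker w$, then $t_n^{-w}g_n\theta$ is bounded when $t_n\to0$ slowly enough. So Assumption 1 holds. Feasible points lie in $tw+\mathfrak a_0$ with $t\ge1$. The function $\Delta$ is homogeneous, and positive at free feasible points, so minimizers have $t=1$. ∎

In particular, the corollary covers every homogeneous invariant $f$ whose zero set is the null cone $\{\theta:0\in\overline{G_0\theta}\}$.

**Corollary 2 (Real and complex thresholds).** In Corollary 1, suppose $G_0$ is split, and that the hypothesis on zeros also holds over $\mathbb C$. Then $2\lambda$ at the origin equals the complex log canonical threshold of the ideal of $f$ there.

*Proof.* Apply Corollary 1 to the complexified group acting on $\mathbb C^N=\mathbb R^{2N}$. Since $G_0$ is split, $\mathfrak a_0$ is unchanged and $\Delta$ doubles. Freeness of a point is the same rank condition over both fields. The LLC of $|f|^2$ on $\mathbb R^{2N}$, which is the complex threshold, is therefore $2\lambda$. ∎

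Two known cases serve as checks.

- Let $G$ be the diagonal group and let $f$ be a list of monomials. Assumption 1 holds by shrinking the coordinates that vanish at $u$. There are no roots, and Theorem 1 is the Newton polyhedron formula.
- Let $G=\mathrm{GL}(n)$ act on $n\times n$ matrices from the left, and let $f$ list the $r\times r$ minors. The conclusion of Lemma 2 follows from the singular value decomposition. A feasible $h$ is free exactly when $h\ge0$. At the origin we get $2\lambda=\min_{0\le i<r}(n-i)^2/(r-i)$, the value of the complex threshold in Docampo (2013).

## 5 Attention with a trainable embedding

### 5.1 Attention mechanism and normal form

Consider a graph with $n$ nodes, a trainable embedding $H\in\mathbb R^{n\times d}$, and $M$ heads with factors $A_\mu,B_\mu\in\mathbb R^{d\times k}$. The scores are

$$
S_\mu=HA_\mu B_\mu^\top H^\top.
$$

In head $\mu$, node $i$ attends to each node $j$ with logit $(S_\mu)_{ij}/\sqrt k+b_{ij}$, where $b$ is a fixed graph bias. It also attends to one sink position with logit zero. Labels for every pair $(\mu,i)$ are drawn from a teacher with scores $S_\mu^\star$. The sink removes the shift invariance of softmax, so the Fisher matrix in the scores is positive definite and

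$$
K\asymp\sum_\mu|S_\mu-S_\mu^\star|^2.
$$

Let $r_\mu=\operatorname{rank}S_\mu^\star\le k$. Let $d_\star$ be the dimension of the span of all rows and columns of the $S^\star_\mu$. Choose an orthonormal basis of $\mathbb R^n$ that begins with a basis of this span. The canonical teacher is

$$
H^\star=\begin{bmatrix}I_{d_\star}&0\\0&0\end{bmatrix},\qquad
A_\mu^\star=\begin{bmatrix}\bar A_\mu&0\\0&0\end{bmatrix},\qquad
B_\mu^\star=\begin{bmatrix}\bar B_\mu&0\\0&0\end{bmatrix},
$$

where $\bar A_\mu,\bar B_\mu\in\mathbb R^{d_\star\times r_\mu}$ have full column rank. Set

$$
n'=n-d_\star,\quad d'=d-d_\star,\quad a_\mu=d_\star-r_\mu,\quad s_\mu=k-r_\mu,
$$

$$
\ell=2\sum_\mu r_\mu-d_\star,\qquad N_0=n'd_\star+\sum_\mu r_\mu(2d_\star-r_\mu).
$$

**Proposition 3 (Local normal form).** In analytic coordinates centred at the canonical teacher, and after dropping flat coordinates, $K\asymp|f|^2$ with

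$$
f=\left(x,\ \ H'Y,\ \ \left(\begin{bmatrix}V_\mu\\H'A'_\mu\end{bmatrix}\begin{bmatrix}W_\mu\\H'B'_\mu\end{bmatrix}^{\!\top}\right)_{\mu=1}^M\right). \tag{9}
$$

Here $x\in\mathbb R^{N_0}$, $H'\in\mathbb R^{n'\times d'}$, $Y\in\mathbb R^{d'\times\ell}$, $V_\mu,W_\mu\in\mathbb R^{a_\mu\times s_\mu}$ and $A'_\mu,B'_\mu\in\mathbb R^{d'\times s_\mu}$.

The elimination is in Appendix A.3. The block $H'$ occurs twice in each head and couples all the heads.

### 5.2 Exact coefficient and multiplicity

A *pattern* is a tuple of nonnegative integers $(p,q,p_1,q_1,\dots,p_M,q_M)$ with $p+q\le d'$ and $p_\mu+q_\mu\le s_\mu$. Order patterns coordinatewise. With $t_\mu=s_\mu-d'+p+q$, define

$$
\begin{aligned}
Q={}&n'(d'-p+q)+\ell(d'+p-q)-p(d'-p)-q(d'-q)\\
&+\sum_\mu\big[2(a_\mu+p)s_\mu-p_\mu(t_\mu-p_\mu)-q_\mu(t_\mu-q_\mu)\big].
\end{aligned}
$$

**Theorem 2 (Exact LLC with a shared embedding).** Suppose $k\le d_\star\le d\le\min(n,2Mk)$. At the canonical teacher,

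$$
\lambda=\frac{N_0}2+\frac14\min Q,
$$

and $m$ is the largest number of patterns in a chain of minimizers of $Q$.

*Proof.* The map (9) is invariant under $G_0=\mathrm{GL}(d')\times\prod_\mu\mathrm{GL}(s_\mu)$, acting by

$$
(H',Y,V_\mu,W_\mu,A'_\mu,B'_\mu)\mapsto
(H'\xi^{-1},\ \xi Y,\ V_\mu\xi_\mu^\top,\ W_\mu\xi_\mu^{-1},\ \xi A'_\mu\xi_\mu^\top,\ \xi B'_\mu\xi_\mu^{-1}).
$$

Let $w$ be $1$ on $x$, $\frac12$ on $H',Y,V_\mu,W_\mu$, and $0$ on $A'_\mu,B'_\mu$. Then $f(t^w\theta)=tf(\theta)$.

Recall that $\inf_\xi(|X\xi^{-1}|^2+|\xi Z|^2)$ is twice the nuclear norm of $XZ$. If $f=0$, we can therefore choose each $\xi_\mu$ to make both factors of head $\mu$ arbitrarily small. Then $V_\mu$, $W_\mu$ and $H'[Y,A'_1,B'_1,\dots,A'_M,B'_M]$ are small. A choice of $\xi$ makes both factors of this last product small. So the orbit closure contains $0$, and Corollary 1 applies.

Write $z_i$ and $y_{\mu j}$ for the diagonal coordinates on $\mathfrak a_0$. Then $\Delta=N_0+F(\frac12,z,y)$, where

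$$
\begin{aligned}
F(\gamma,z,y)={}&n'\sum_i(\gamma-z_i)_++\ell\sum_i(\gamma+z_i)_+-\sum_{i<i'}|z_i-z_{i'}|\\
&+\sum_\mu\Big[a_\mu\sum_{j,\pm}(\gamma\pm y_{\mu j})_++\sum_{i,j,\pm}(z_i\pm y_{\mu j})_+-\sum_{j<j'}|y_{\mu j}-y_{\mu j'}|\Big].
\end{aligned}
$$

Put $\sigma_t(\beta)=\operatorname{sign}(\beta)\mathbf 1_{|\beta|>t}$. The identity $(\beta+\beta')_+=\int_0^\infty(\sigma_t\beta+\sigma_t\beta')_+\,\mathrm dt$ gives

$$
F(\tfrac12,z,y)=\int_0^{1/2}F(1,\sigma_tz,\sigma_ty)\,\mathrm dt+\int_{1/2}^\infty F(0,\sigma_tz,\sigma_ty)\,\mathrm dt. \tag{10}
$$

The first integrand equals $Q$ at the pattern in which $p,q$ count the entries $+1,-1$ of $\sigma_tz$, and $p_\mu,q_\mu$ count those of $\sigma_ty_\mu$.

For the second integrand, the hypotheses give $n'\ge d'$, $a_\mu\ge s_\mu$ and $\ell+2\sum_\mu s_\mu\ge d'$. Using $(z_i+y_{\mu j})_++(z_i-y_{\mu j})_+\ge2(z_i)_+$ and the triangle inequality, we get

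$$
F(0,z,y)\ge\sum_i|z_i|+\sum_{\mu,j}|y_{\mu j}|.
$$

By (10), the minimum of $F(\frac12,\cdot,\cdot)$ on all of $\mathfrak a_0$ is $\frac12\min Q$. Its minimizers are the points of the cube $|z_i|,|y_{\mu j}|\le\frac12$ whose pattern minimizes $Q$ at every level $0<t<\frac12$.

These patterns form a chain. Conversely, every chain is realized by nested sign vectors, which are affinely independent. The minimizers are thus a finite union of simplices, and a chain of $L$ patterns gives simplices of dimension $L-1$.

It remains to check freeness. On the cube, $\Theta_{\ge0}$ contains all coordinates of $H'$ and of the $V_\mu$. A point where these matrices have full column rank has trivial stabilizer in $G_0$. So every polytope in the cube with constant signs is free, and Theorem 1 gives both formulas. ∎

When $d'=0$, the heads decouple. Then $\lambda$ is $(n-d)d/2$ plus the sum of the single-head coefficients of Varadarajan et al. (2026), and $m-1$ counts the heads with $k-r_\mu$ odd.

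One unused embedding dimension can already change the answer. Take $n=d=5$, $k=2$ and two rank-one heads with $d_\star=4$. Then $N_0=18$. The least values of $Q$ at $(p,q)=(1,0),(0,1),(0,0)$ are $16,14,13$, and the last is attained by a single pattern. Hence

$$
\lambda=\frac{49}4,\qquad m=1.
$$

For comparison, half the Hessian rank is $9$ and half the codimension of the optimal set is $25/2$. Subtracting the gauge dimension from the parameter count and halving gives $16$.

## 6 Limitations and Future Work

Without Assumption 1 we prove only the upper bound on $\lambda$ in Proposition 1. The assumption can fail for sparse masks, and for degeneracies caused by duplicated nonlinear units. The number of linear programs in Theorem 1 can be exponential in $\dim\mathfrak a$, so we do not claim a polynomial-time algorithm in general.

Theorem 2 uses full visibility, a sink position and the stated dimension range, and it is evaluated at the canonical teacher. Corollary 1 also covers the other zeros of (9), but we have not put those values in closed form. The gauge of Lemma 3 locates the scales that carry the posterior mass, and it may be useful for designing LLC samplers.

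## A Proof details

### A.1 Bounded representatives

Let $G$ act on $\Theta\oplus\operatorname{End}(E)$ by $g(\theta,\eta)=(g\theta,\eta\rho(g)^{-1})$. This action respects transposition, and $\eta f(\theta)$ is invariant. By Hilbert's theorem, the invariant ring has finitely many nonconstant generators $p_j$. We take them homogeneous in each of $\theta$ and $\eta$.

We first recall the standard estimate

$$
\inf_g|gx|\le C\max_j|p_j(x)|^{1/\deg p_j}. \tag{11}
$$

A shortest vector $x'$ in $\overline{Gx}$ satisfies $\langle Xx',x'\rangle=0$ for all $X\in\mathfrak g$. By Kempf and Ness (1979), any vector satisfying these equations has a closed orbit under the complexified group. If the vector is nonzero, some $p_j$ is therefore nonzero on it. Compactness of the set of unit solutions and homogeneity give (11).

Let $\nu=\max|p_j|^{1/\deg_\eta p_j}$, taken over the generators with $\deg_\eta p_j>0$. The other generators are bounded for $|\theta-\theta_0|\le1$. By (11), Lemma 2 follows if $\nu(\theta,\varepsilon^{-1}I)$ is bounded whenever also $|f(\theta)|\le\varepsilon$.

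Suppose instead that $\nu_n=\nu(\theta_n,\varepsilon_n^{-1}I)\to\infty$. All generators are bounded on the points $(\theta_n,(\varepsilon_n\nu_n)^{-1}I)$. By (11), $G$-translates of a subsequence converge to some $(u,\eta)$. By invariance,

$$
\nu(u,\eta)=1,\qquad\eta f(u)=0.
$$

In particular $\eta\ne0$.

We next describe $\eta$. It is a limit of matrices $e^{c_n}\rho(\omega_ne^{h_n}\omega_n')$ with $h_n\in\mathfrak a$, and we may assume $\omega_n\to\omega$ and $\omega_n'\to\omega'$ in $G_c$. The numbers $c_n+\psi_j(h_n)$ converge for $j$ in a nonempty set $J$, and tend to $-\infty$ for the other $j$. By linear algebra, there is a convergent sequence $(c_n',h_n')\to(c',h')$ that gives the same numbers for $j\in J$. For large $n$, the set $J$ is then exactly the set of indices minimizing $\psi_j(h)$ at $h=h_n'-h_n$. Hence

$$
\eta=e^{c'}\rho(\omega)\pi_h\rho(g),\qquad g=e^{h'}\omega'.
$$

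Now $\eta f(u)=0$ says that $\pi_hf(gu)=0$. Take the sequence $g_n$ that Assumption 1 provides for $gu$. The points $g_n^{-1}g\,(u,\eta)$ have bounded first component. Their second component is $e^{c'}\rho(\omega)\pi_h\rho(g_n)$, which tends to zero. So $\nu(u,\eta)=0$, a contradiction. ∎

### A.2 Finiteness of the spaces $\mathfrak s$

Let $y\in\mathfrak s$, and let $(y+X)u'=0$ with $X\in\mathfrak n'$. For $Z\in\mathfrak g_\alpha\subset\mathfrak n'$, conjugation by $e^Z$ changes $y+X$ by $-\alpha(y)Z$ plus terms in root spaces with larger value at $h$. Proceeding in increasing order of $\alpha(h)$, we remove all components with $\alpha(y)\ne0$. This gives $g\in\exp\mathfrak n'$ with

$$
g(y+X)g^{-1}=y+X_0,\qquad X_0\in\mathfrak n',\qquad[y,X_0]=0.
$$

The matrix $y+X_0$ kills $gu'$, so its semisimple part $y$ does too. Thus $y\in\mathfrak a_I:=\bigcap_{i\in I}\ker\chi_i$, where $I$ is the support of $gu'$.

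Conversely, for $y'\in\mathfrak a_I$ the element $g^{-1}y'g\in y'+\mathfrak n'$ kills $u'$, so $\mathfrak a_I\subset\mathfrak s$. The vector space $\mathfrak s$ is therefore a finite union of spaces $\mathfrak a_I$, and equals one of them. ∎

### A.3 The normal form for attention

Use the $\mathrm{GL}(d)$ gauge to bring the embedding to the form

$$
H=\begin{bmatrix}I&0\\H_1&H'\end{bmatrix}.
$$

Let $A_\mu^{\rm top},B_\mu^{\rm top}$ be the first $d_\star$ rows of the factors. Let $\bar A_\mu^+,\bar B_\mu^+$ be left inverses of $\bar A_\mu,\bar B_\mu$. The block-triangular $\mathrm{GL}(k)$ section of Varadarajan et al. (2026, Appendix A.3) arranges

$$
\bar A_\mu^+A_\mu^{\rm top}=[\,I\ \ 0\,],\qquad\bar B_\mu^+B_\mu^{\rm top}=[\,*\ \ 0\,].
$$

Both steps are analytic coordinate changes that split off flat coordinates. The last $s_\mu$ columns of the top blocks now lie in $\ker\bar A_\mu^+$ and $\ker\bar B_\mu^+$. Their coordinates in these kernels are $V_\mu$ and $W_\mu$.

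Call the first $r_\mu$ columns of $HA_\mu$ and $HB_\mu$ *active*, and the others *inactive*. The ideal of $S_\mu-S_\mu^\star$ is generated by the deviations of the active columns from their teacher values, together with the product of the inactive blocks. One inclusion is immediate. For the other, multiply $S_\mu-S_\mu^\star$ on the left by $[\bar A_\mu^+\ 0]$ to obtain the active key deviations. Modulo these, multiplying on the right by $[\bar B_\mu^+\ 0]^\top$ gives the active query deviations. What remains is the inactive product.

The top rows of the active deviations give $\sum_\mu r_\mu(2d_\star-r_\mu)$ independent coordinates. Modulo these, the bottom rows are $H_1Z+H'\widetilde Y$. Here $Z=[\bar A_1,\bar B_1,\dots,\bar A_M,\bar B_M]$ has rank $d_\star$, and $\widetilde Y$ collects the bottom $d'$ rows of the first $r_\mu$ columns of all $A_\mu$ and $B_\mu$.

A constant invertible change of columns gives $Z=[I\ 0]$ and $\widetilde Y=[Y_1\ Y]$. The generators become $H_1+H'Y_1$ and $H'Y$. The first supplies $n'd_\star$ further coordinates, which complete $x$.

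Modulo $x$ we have $H_1=-H'Y_1$. Define $A'_\mu$ and $B'_\mu$ as the last $s_\mu$ columns of $[-Y_1\ \ I]A_\mu$ and $[-Y_1\ \ I]B_\mu$. This is a triangular change of coordinates. The bottom rows of the inactive blocks become $H'A'_\mu$ and $H'B'_\mu$, and $Y_1$ no longer appears. The ideal is therefore generated by (9). ∎
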